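# One Higher-Order GNN Layer Solves Hodge–Laplace Problems on Quasi-Uniform Meshes at Near-Diameter Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks (HOGNNs) solve boundary value problems by passing messages among the simplices of a mesh. The approximation theorem of Liao, Wu and Li covers the Poisson equation, uses infinitely many neurons, and gives neither a rate nor a depth. We show that one finite layer, iterated with tied weights, solves the Hodge–Laplace problem of any given form degree with natural boundary conditions. The domain is a Lipschitz polyhedron of arbitrary topology, and the input includes a bounded, uniformly elliptic, measurable coefficient. On every sufficiently fine quasi-uniform mesh of size $h$ and hop diameter $D$, the layer reproduces the Whitney finite element solution up to an error $O(\exp(-h^{-\beta}/2))$ within $(1+\eta)D$ iterations. Here $\eta>0$ is arbitrary, $\beta>0$ depends only on the dimension, and the layer does not depend on $h$. The leading constant is sharp: at depth $(1-\eta)D$, no message-passing network of any width converges for the Poisson equation. The construction uses identifiers, position codes, a few global mesh parameters, ReLU and squared ReLU activations, and exact real arithmetic.

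## 1 Introduction

A mesh-based neural solver sends information across one adjacency per layer, while the solution of an elliptic boundary value problem (BVP) depends on data throughout the domain. The hop diameter $D$ of the mesh is therefore the natural scale for the depth. Whether a network of bounded size can attain this scale is much less clear.

Liao, Wu and Li [1] introduced DEC-HOGNN, which encodes fields as integrals over simplices, passes messages between simplices of different dimensions, and decodes with Whitney elements. Their Theorem 3 asserts $L^2$ convergence under refinement for the Dirichlet Poisson problem with regular sources. The network has infinitely many neurons, and in the proof it represents a dense discretized Green's function.

Two standard constructions give bounds on the depth. If the width may grow with the mesh, every simplex can collect the whole problem in $D$ layers [4]. If the width is bounded, one can unroll the Chebyshev iteration. This takes $O(D\log(1/\varepsilon))$ layers for algebraic error $\varepsilon$, since the condition number is of order $D^2$ [6, 7]. The second bound is $O(D\log D)$ even when $\varepsilon$ only matches the discretization error.

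We obtain bounded size and essentially the depth $D$ together, on sufficiently fine quasi-uniform meshes and in the network model of Sections 3 and 4.1. Our contributions are the following. 1) We construct a finite, weight-tied layer that solves Hodge–Laplace problems with rough coefficients on Lipschitz polyhedra of any topology, and its output inherits the finite element convergence rate. 2) For every $\eta>0$, a layer whose size is independent of $h$ needs only $(1+\eta)D$ iterations to make the algebraic error smaller than every power of $h$. It uses no coarse graph, global pooling or precomputed eigenvectors. 3) We prove that depth $(1-\eta)D$ is insufficient already for the Poisson problem.

## 2 Related Work

**Higher-Order GNNs**. We use the four simplicial adjacencies of Bodnar et al. [8], as does [1]. The topological neural operators of Bastian et al. [9] also act on cochains, and carry long-range information through harmonic projections and coarse complexes. Our network computes the harmonic component by local messages.

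**Neural Operators and Depth**. Marcati and Schwab [10] and Dörich, Maier and Ullmer [11] obtain expression rates by unrolling iterative solvers, with networks that grow with the resolution. The closest works on depth are those of Tesán et al. [5] and Ravi [6]. The former propose on physical grounds that messages must cross the domain in elliptic problems, and observe experimentally that this many passes work well. The latter combines the Chebyshev bound with a receptive-field lower bound, and treats the smooth modes in a separate global branch. The universality theorem of Loukas [4] needs unbounded width. To our knowledge, convergence at depth $(1+\eta)D$ with a layer of fixed size has not been proved before. Our lower bound is a form of the familiar receptive-field argument.

**Multiscale and Distributed Solvers**. The splitting of an elliptic inverse into local and coarse parts comes from numerical homogenization [15, 19]. From that literature we borrow localization by a truncated iteration [16], penalization of coarse moments [17], and simultaneous probing of well-separated columns [18]. Flooding and pipelining are standard distributed techniques [14]. The distributed solvers of [12, 13] handle graph Laplacians on arbitrary graphs with messages of few bits, and their round bounds carry a subpolynomial factor in the graph size. Our setting is geometric and uses real-valued messages, and we determine the leading constant.

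## 3 Preliminary

**Meshes and Whitney Elements**. Let $n\ge2$, and let $\Omega$ be a connected Lipschitz polyhedron with $\overline\Omega\subset(0,1)^n$. Fix $\kappa\ge1$. A conforming simplicial mesh $\mathcal M$ of $\Omega$ is *admissible of size $h$* if every cell ($n$-simplex) has diameter at most $h$ and contains a ball of radius $h/\kappa$. A coefficient $a=(a_0,\dots,a_n)$ is *admissible* if each $a_j$ is a measurable field of symmetric operators on $j$-forms with $\kappa^{-1}I\le a_j\le\kappa I$.

Throughout, $C$ denotes constants depending only on $n,\Omega,\kappa$, and "small $h$" means $h\le h_0(n,\Omega,\kappa)$.

For $j$-forms, put $\langle u,v\rangle=\int_\Omega a_ju\cdot v$, with norm $\|\cdot\|$. A subscript on the inner product restricts the integral. Let $V^j$ be the space of forms with $\|v\|_V^2:=\|v\|^2+\|dv\|^2<\infty$. Let $V_h^j$ be the span of the Whitney forms $\omega_c$ of the $j$-simplices $c$.

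We use the basis $\phi_c=h^{j-n/2}\omega_c$ and write $\mathbf v$ for the coefficient vector of $v$. In this basis $d$ has matrix $h^{-1}\mathsf d_j$, where $\mathsf d_j$ is the signed incidence matrix. Scaling and shape regularity give, for the mass matrices $M_j$,
$$C^{-1}I\le M_j\le CI,\qquad \|\mathsf d_j\|\le C.\tag{1}$$
The adjoint of $d:V_h^{j-1}\to V_h^j$ is $d_h^*$. Terms of degree $-1$ or $n+1$ are omitted everywhere.

**Hodge–Laplace Problem**. Fix $0\le k\le n$. The harmonic space $\mathfrak H$ consists of the closed forms in $V^k$ orthogonal to $dV^{k-1}$. Given an $L^2$ $k$-form $f$ and a functional $G\in(V^{k-1})'$, we seek $(\sigma,u,p)\in V^{k-1}\times V^k\times\mathfrak H$ with
$$\langle\sigma,\tau\rangle-\langle u,d\tau\rangle=-G(\tau),\qquad
\langle d\sigma,v\rangle+\langle du,dv\rangle+\langle p,v\rangle=\langle f,v\rangle,\qquad
\langle u,q\rangle=0\tag{2}$$
for all $(\tau,v,q)$ in the same space. Replacing $V$ by $V_h$ defines $\mathfrak H_h$ and the finite element solution $(\sigma_h,u_h,p_h)$. We write $|||(\sigma,u,p)|||=\|\sigma\|_V+\|u\|_V+\|p\|$.

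**Known Results**. We use the following facts. The weighted norms are uniformly equivalent to the usual ones, so the constants are uniform over admissible $a$.

- **(F1)** There are $L^2$-bounded projections $\pi_h$ onto $V_h^j$ that commute with $d$, with $\|\pi_h\|\le C$ and $\|g-\pi_hg\|\le Ch^s\|g\|_{H^s}$ for $0\le s\le1$ [2, Theorem 5.9].
- **(F2)** Every $v\in V_h^k$ orthogonal to $\mathfrak H_h$ satisfies $\|v\|\le C(\|dv\|+\|d_h^*v\|)$. Problem (2) and its discretization are uniquely solvable, with stability constant $C$, for arbitrary bounded functionals on the three right-hand sides [2, Theorems 3.2, 3.6 and 3.8].
- **(F3)** Let $P$ and $P_h$ be the orthogonal projections onto $\mathfrak H$ and $\mathfrak H_h$. Then $\|q-P_hq\|\le\|q-\pi_hq\|$ for $q\in\mathfrak H$, and $\|q-Pq\|\le\|Pq-\pi_hPq\|$ for $q\in\mathfrak H_h$ [2, Theorem 3.5].
- **(F4)** There are operators $\mathcal R$ and $\mathcal K$, bounded from $L^2$ forms to $H^1$ forms on $\Omega$, with $v=d\mathcal Rv+\mathcal Rdv+\mathcal Kv$ for $v\in V^j$ [3, Theorem 4.6].

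**Higher-Order Layers**. Two distinct simplices are *adjacent*, written $c\sim c'$, if one is a facet of the other, if they share a facet, or if they are facets of a common simplex. These are the boundary, co-boundary, lower and upper adjacencies. Let $\operatorname{dist}$ be the resulting hop distance and $D$ its diameter. A layer updates all features $X_c$ simultaneously by
$$X_c'=\varphi\Big(X_c,\ \sum_{c'\sim c}\varphi_1(X_c,X_{c'}),\ \max_{c'\sim c}\varphi_2(X_c,X_{c'})\Big),\tag{3}$$
with a componentwise maximum. The layer is *finite* if $\varphi,\varphi_1,\varphi_2$ are finite feed-forward networks with activations ReLU and $\mathrm{ReLU}^2$.

This is an instance of [1, Eqs. 8–12] with sum and max aggregation. In positive dimension an upper neighbor is also a lower neighbor, so using upper adjacency only on vertices counts each neighbor once.

## 4 Methodology

**Problem Setup and Motivation**. We approximate the map $(a,f,G)\mapsto(\sigma,u,p)$ by $\mathcal D\circ\mathcal L^L\circ\mathcal E$. The encoder $\mathcal E$ and decoder $\mathcal D$ act locally on the data, and a single layer $\mathcal L$ is applied $L$ times.

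Two instances are the BVPs of electromagnetism. For electrostatics, take $k=n$ and $a_n=1$, identify $(n-1)$-forms with vector fields, and let $a_{n-1}$ be the inverse of the permittivity $\epsilon$. For $g\in H^{1/2}(\partial\Omega)$ put $G(\tau)=\int_{\partial\Omega}g\,\tau\cdot\mathbf n$. Then $\mathfrak H=0$, and (2) becomes
$$-\nabla\cdot(\epsilon\nabla u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,\qquad \sigma=-\epsilon\nabla u.\tag{4}$$
For magnetostatics, take $n=3$, $k=1$, $G=0$, and a current $f$ orthogonal to the closed forms. Then $u$ is a vector potential and $du$ is the magnetic flux density.

**Method Overview**. At depth close to $D$, information can cross the mesh only once. We therefore write the solution, up to a very small error, in terms of short-range operators and one small matrix. The entries of this matrix are computed locally, spread through the mesh in one pipelined exchange, and then processed redundantly everywhere. All work outside the exchange takes $o(D)$ layers.

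### 4.1 Encoder and Decoder

Set
$$\begin{gathered}
\beta=\frac1{100n^2},\qquad m=\lfloor h^{-\beta}\rfloor,\qquad \chi=m^{10},\qquad J=m^{20n+7},\\
H=1/J,\qquad \ell=\lceil H/h\rceil,\qquad r=\tbinom nkJ^n,\qquad K=(r+1)^2.
\end{gathered}$$
Both $80n^2+28n+3$ and $40n^2+34n+7$ are at most $95n^2$. Hence, for small $h$,
$$h\le H,\qquad K\le\ell\le 2H/h,\qquad m^{20n+6}\ell+m^2K^2\le\frac C{mh}.\tag{5}$$
For small $h$, the integer $m$ also exceeds any given constant $C$. This allows the network to work without knowing those constants.

Let $x_c$ be the barycenter of $c$. For $z\in\{0,\dots,J-1\}^n$, the *patch* $\Omega_z$ is the union of the cells $T$ with $\lfloor Jx_T\rfloor=z$. It may be empty or disconnected.

Given an integer $w\ge1$, a *block* consists of the simplices with a common value of $\lfloor wx_c\rfloor$. Let $D_w$ be the least positive integer that bounds the hop distance between any two simplices in the same block. The *address* of $c$ is
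$$\operatorname{addr}(c)=1+\big(\lfloor (x_c)_1/(3h)\rfloor \bmod K\big).$$

**Encoder**. The initial feature of $c$ is the following list, padded with zeros.

1. Its dimension, a unique positive integer identifier, and the increasing list of the identifiers of its vertices. This list fixes its orientation.
2. The position codes $\lfloor Jx_c\rfloor$, $\lfloor wx_c\rfloor$ and $\operatorname{addr}(c)$.
3. The integers $D$ and $D_w$, and the numbers $h^{\pm1}$, $m^{\pm1}$, $2^{-m}$, $\ell$ and $\ell^{-1}(h/H)^{n/2}$.
4. The number $\langle f,\phi_c\rangle$ if $\dim c=k$, and $G(\phi_c)$ if $\dim c=k-1$. These form the vectors $\mathbf f$ and $\mathbf g$.
5. If $c$ is a cell, its local mass matrices and the integrals $\langle\phi_{c'},h^{-n/2}dx^\alpha\rangle_c$. Here $c'$ runs over its $k$-faces and $\alpha$ over increasing $k$-indices.

For (4), item 4 consists of rescaled integrals of $f$ over cells and of $g$ over boundary faces.

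**Decoder**. Designated features of the $(k-1)$- and $k$-simplices are read as coefficients in the Whitney basis $\phi_c$.

### 4.2 Localization of the Hodge Laplacian

The first result says that a few moments per patch control all low-energy forms, including the harmonic ones. It needs no regularity of the coefficient. The proof is in Appendix B.

**Theorem 1** (Coarse Poincaré Inequality). *For small $h$, an admissible mesh and coefficient, and every $v\in V_h^k$,*
$$\|v\|^2\le CH^2\big(\|dv\|^2+\|d_h^*v\|^2\big)+CH^{-n}\sum_{z,\alpha}\langle v,dx^\alpha\rangle_{\Omega_z}^2.\tag{6}$$

Write $M=M_k$. Define a matrix $Q$ with $r$ columns by
$$(Q^\top\mathbf v)_{z,\alpha}=\ell^{-1}H^{-n/2}\langle v,dx^\alpha\rangle_{\Omega_z}.$$
Define polynomials by $F_0=0$, $F_1=\frac12$ and $F_{j+1}(\lambda)=(2-\lambda)F_j(\lambda)-F_{j-1}(\lambda)+1$. Let $t_0=2^{-m}$. For each shift $t\in\{t_0,2t_0\}$ put
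$$\begin{aligned}
N&=m^{-1}\sum_{0\le i<m^4}(I-M_{k-1}/m)^i, &
\mathbf b&=h^2\mathbf f+hM\mathsf d_{k-1}N\mathbf g,\\
A&=\mathsf d_k^\top M_{k+1}\mathsf d_k+M\mathsf d_{k-1}N\mathsf d_{k-1}^\top M+tM, &
B&=A+QQ^\top,\\
R&=\ell^{-1}\sum_{j=1}^{\ell}F_j(A/m), &
W&=m^{-2}\sum_{0\le i<m^5}(I-m^{-2}RB)^iR.
\end{aligned}\tag{7}$$
The matrix $W$ is a short-range approximation of $B^{-1}$. A coarse correction removes the penalty $QQ^\top$:
$$E=Q^\top WQ,\qquad \mathbf y=Q^\top W\mathbf b,\qquad \boldsymbol\xi=\sum_{0\le i<8^m}E^i\mathbf y,\qquad \hat{\mathbf x}_t=W(\mathbf b+Q\boldsymbol\xi).\tag{8}$$
The two shifts then separate the harmonic component:
$$\hat{\mathbf u}=2\hat{\mathbf x}_{2t_0}-\hat{\mathbf x}_{t_0},\qquad
\hat{\mathbf p}=t_0h^{-2}\hat{\mathbf x}_{t_0},\qquad
\hat{\boldsymbol\sigma}=N\big(h^{-1}\mathsf d_{k-1}^\top M\hat{\mathbf u}-\mathbf g\big).\tag{9}$$

**Theorem 2** (One Coarse Correction). *For small $h$ and an admissible mesh and coefficient:*

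*(a) $E_{(z,\alpha),(z',\alpha')}=0$ whenever $|z-z'|_\infty>\chi/3$.*

*(b) The forms with coefficients (9) satisfy*
$$|||(\hat\sigma,\hat u,\hat p)-(\sigma_h,u_h,p_h)|||\le Ch^{-4}2^{-m}(\|f\|+\|G\|).$$

The proof is in Appendix C.

### 4.3 Universal Approximation at Near-Diameter Depth

Our main theorem, proved in Appendix D, states that one layer evaluates these formulas in little more than one traversal of the mesh.

**Theorem 3** (Universal Approximation by One Layer). *For all integers $n\ge2$, $0\le k\le n$ and $w\ge1$, there is a finite layer $\mathcal L$, depending only on $n,k,w$, with the following property. For every $\Omega$ and $\kappa$ as in Section 3 there are $C,h_0>0$, independent of $w$, such that every admissible mesh of size $h\le h_0$ has an integer*
$$L_*\le D+3D_w+CD^{1-\beta},\qquad\text{where }\ D_w\le\min\{D,\ C(1+D/w)\},\tag{10}$$
*for which*
$$|||\,\mathcal D\circ\mathcal L^L\circ\mathcal E(a,f,G)-(\sigma_h,u_h,p_h)\,|||\le C\exp(-h^{-\beta}/2)\,(\|f\|+\|G\|)\tag{11}$$
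*for all $L\ge L_*$, all admissible $a$, all $f\in L^2$ and all $G\in(V^{k-1})'$.*

For $w=1$, one layer depending only on $n$ and $k$ serves every domain at depth $(4+o(1))D$. Given $\eta>0$, the choice $w=\lceil C/\eta\rceil$ with a sufficiently large $C$ gives $L_*\le(1+\eta)D$ on all sufficiently fine admissible meshes.

To compare with the exact solution, let $e_h(y)$ be the $L^2$ distance from a form $y$ to the Whitney space of its degree. Put $\mu_h=\sup\{e_h(q):q\in\mathfrak H,\ \|q\|\le1\}$.

**Corollary 4** (Convergence Rate). *In the setting of Theorem 3, the $|||\cdot|||$-distance from the network output to the solution of (2) is at most*
$$C\big(e_h(\sigma)+e_h(d\sigma)+e_h(u)+e_h(du)\big)+C\big(\mu_h+e^{-h^{-\beta}/2}\big)(\|f\|+\|G\|).$$
*It tends to zero as $h\to0$ for all fixed data. It is $O(h^s)$ if $\sigma,d\sigma,u,du$ and the harmonic forms lie in $H^s$ for some $0<s\le1$.*

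In particular, both the potential and the flux in (4) converge for every $f\in L^2$ and $g\in H^{1/2}(\partial\Omega)$. The results also transfer to curved domains meshed by a fixed bi-Lipschitz image of admissible meshes. Indeed, pullback commutes with $d$ and turns the coefficient into an admissible one with a larger $\kappa$.

The factor $1+\eta$ cannot be lowered below one. Call a network *local of depth $L$* if it has three properties:

- The initial feature of $c$ depends on $f$ only through the cells containing $c$.
- Each of its $L$ layers updates a simplex from its own feature and those of its neighbors.
- The output on a cell depends only on the final features of that cell and its faces.

All maps and widths are otherwise arbitrary and may depend on the whole mesh.

**Theorem 5** (Depth Lower Bound). *For every $\Omega$, $\kappa$ and $\eta\in(0,1)$, there are $\delta_0,h_1>0$ and a finite set $\mathcal F\subset C_c^\infty(\Omega)$ with the following property. On any admissible mesh of size $h\le h_1$, every local network of depth $L\le(1-\eta)D$ has $L^2$ error at least $\delta_0$ for the problem $-\Delta u=f$, $u|_{\partial\Omega}=0$, for some $f\in\mathcal F$.*

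Corollary 4 and Theorem 5 are proved in Appendix E.

## 5 Conclusion

On fine quasi-uniform meshes, a fixed higher-order layer solves Hodge–Laplace problems with rough coefficients at a depth arbitrarily close, in ratio, to the mesh diameter. The Poisson problem shows that this leading constant is optimal. The result concerns expressivity in exact real arithmetic, and we report no experiments. The exponent $\beta$ is not optimized, and our threshold $h_0$ is far below practical mesh sizes. We make no claim that training finds these weights. Graded meshes and practical constants remain open.

## A Notation

| Symbol | Meaning |
|---|---|
| $h$, $H$, $\ell$ | Mesh size, patch size, and their ratio rounded up |
| $D$, $D_w$ | Hop diameter of the mesh, and largest hop diameter of a block |
| $m$ | Slowly growing integer that dominates all constants |
| $\chi$ | Period of the coloring of patches |
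| $r$, $K$ | Number of coarse moments, and number of addresses |
| $M_j$, $\mathsf d_j$ | Mass and incidence matrices |
| $\lvert\mathbf v\rvert$, $\lVert A\rVert$ | Euclidean norm and spectral norm |
| $A\le B$ | Order of symmetric matrices as quadratic forms |

## B Coarse Poincaré Inequality

**Proof of Theorem 1.** By (F4), $v=d\psi+\zeta$ with $\psi=\mathcal Rv$ and $\zeta=\mathcal Rdv+\mathcal Kv$. Since also $\zeta=v-d\psi$,
$$\|\psi\|_{H^1}+\|\zeta\|\le C\|v\|,\qquad \|\zeta\|_{H^1}\le C(\|v\|+\|dv\|).$$
Extend $\psi$ and $\zeta$ componentwise to $\mathbb R^n$ by Stein's operator, which is bounded on both $L^2$ and $H^1$ [20, Chapter VI]. Let $\psi_\rho,\zeta_\rho$ be their mollifications at a scale $\rho\le1$, and put $g=d\psi_\rho+\zeta_\rho$. The standard mollifier estimates give
$$\|g\|_{L^2(\mathbb R^n)}+\rho\|\nabla g\|_{L^2(\mathbb R^n)}\le C\|v\|,$$
$$\|\psi-\psi_\rho\|\le C\rho\|v\|,\qquad \|\zeta-\zeta_\rho\|\le C\rho(\|v\|+\|dv\|).$$
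By (F1), $v=\pi_hg+d\pi_h(\psi-\psi_\rho)+\pi_h(\zeta-\zeta_\rho)$. Pairing with $v$ yields
$$\|v\|^2\le\langle v,\pi_hg\rangle+C\rho\|v\|\big(\|v\|+\|dv\|+\|d_h^*v\|\big).\tag{12}$$

Since $h\le H$, the patch $\Omega_z$ lies in the cube $H(z+[-1,2]^n)$. These cubes have bounded overlap. Let $\bar g_z$ be the mean of $g$ over this cube, and let $\bar g$ equal $\bar g_z$ on $\Omega_z$. The Poincaré inequality on cubes, (F1) and the Cauchy–Schwarz inequality give
$$\|\pi_hg-\bar g\|\le C(H/\rho)\|v\|,\qquad H^n\sum_z|\bar g_z|^2\le C\|v\|^2.$$
Put $S^2=H^{-n}\sum_{z,\alpha}\langle v,dx^\alpha\rangle_{\Omega_z}^2$. Then
$$\langle v,\bar g\rangle=\sum_{z,\alpha}\bar g_{z,\alpha}\langle v,dx^\alpha\rangle_{\Omega_z}\le CS\|v\|.$$
Inserting these estimates in (12), we obtain
$$\|v\|\le C_1(H/\rho+\rho)\|v\|+C\rho\big(\|dv\|+\|d_h^*v\|\big)+CS$$
with $C_1=C_1(n,\Omega,\kappa)\ge1$. Take $\rho=4C_1H$. For small $h$ we have $C_1\rho\le1/4$, so the first term is at most $\|v\|/2$. Absorbing it proves (6). ∎

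## C Accuracy of One Coarse Correction

**Proof of Theorem 2.** (a) Say that a matrix indexed by simplices has *range* $\varrho$ if its $(c,c')$ entry vanishes whenever $|x_c-x_{c'}|>\varrho$. Ranges add under multiplication.

Mass and incidence matrices have range $h$, so $A$ has range $Cm^4h$. Since $\deg F_j\le j-1$, the matrix $R$ has range $Cm^4\ell h\le Cm^4H$. The matrix $QQ^\top$ has range $CH$. Thus $W$ has range $Cm^9H$. Column $(z,\alpha)$ of $Q$ is supported on simplices in $H(z+[-1,2]^n)$. Hence a nonzero entry of $E$ has $|z-z'|_\infty\le Cm^9\le\chi/3$.

(b) By linearity, assume $\|f\|+\|G\|\le1$. By (1), $|\mathbf f|\le C$ and $|\mathbf g|\le C/h$. Let
$$A_0=\mathsf d_k^\top M_{k+1}\mathsf d_k+M\mathsf d_{k-1}M_{k-1}^{-1}\mathsf d_{k-1}^\top M,\qquad
\mathbf b_0=h^2\mathbf f+hM\mathsf d_{k-1}M_{k-1}^{-1}\mathbf g.$$
Then $\mathbf v^\top A_0\mathbf v=h^2(\|dv\|^2+\|d_h^*v\|^2)$ and $|\mathbf b_0|\le C$.

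*Step 1: the penalized matrix.* The spectrum of $M_{k-1}/m$ lies in $[m^{-2},1]$. Summing the geometric series gives $(1-e^{-m^2})M_{k-1}^{-1}\le N\le M_{k-1}^{-1}$. Hence
$$\tfrac12A_0+tM\le A\le CI,\qquad \|A-A_0-tM\|+|\mathbf b-\mathbf b_0|\le Ce^{-m^2}.\tag{13}$$
The Cauchy–Schwarz inequality on each patch gives $QQ^\top\le C\ell^{-2}I$. Theorem 1 and $H/h\le\ell$ give $A_0+QQ^\top\ge C^{-1}\ell^{-2}I$. Together with (13) and $B\ge A$, this yields
$$C^{-1}(A+\ell^{-2}I)\le B\le C(A+\ell^{-2}I).\tag{14}$$

*Step 2: its approximate inverse.* For $0<\lambda\le1$, write $\lambda=4\sin^2(\theta/2)$ with $0<\theta<\pi$. Induction gives
$$F_j(\lambda)=\frac{1-\cos j\theta}{\lambda}=\frac{\sin^2(j\theta/2)}{2\sin^2(\theta/2)}\le\min\{j^2/2,\ 2/\lambda\}.$$
Let $F=\ell^{-1}\sum_{j=1}^\ell F_j$. If $\ell\theta\le\pi$, then $F_j(\lambda)\ge2j^2/\pi^2$ for $j\le\ell$, so $F(\lambda)\ge2\ell^2/(3\pi^2)$. If $\ell\theta>\pi$, then
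$$\sum_{j=1}^\ell\cos j\theta\le\frac1{2\sin(\theta/2)}\le\frac\pi{2\theta}\le\frac\ell2,$$
so $F(\lambda)\ge1/(2\lambda)$. Therefore $F(\lambda)$ is comparable to $(\lambda+\ell^{-2})^{-1}$, with absolute constants.

Apply this to $0<A/m\le I$. We have $m^{-1}(A+\ell^{-2}I)\le A/m+\ell^{-2}I\le A+\ell^{-2}I$, so (14) gives
$$C^{-1}B^{-1}\le R\le CmB^{-1}.$$
For small $h$, the spectrum of $Y=m^{-2}B^{1/2}RB^{1/2}$ thus lies in $[m^{-3},1]$. Since $W=B^{-1/2}\big(I-(I-Y)^{m^5}\big)B^{-1/2}$, the matrix $W$ is symmetric and
$$(1-e^{-m^2})B^{-1}\le W\le B^{-1}.$$
Define $A'=W^{-1}-QQ^\top$. It follows that
$$C^{-1}tI\le A\le A'\le A+Ce^{-m^2}I,\qquad \|W\|\le C/t.\tag{15}$$

*Step 3: the coarse correction.* From $A'^{-1}-W=WQQ^\top A'^{-1}$ we obtain the Woodbury identities
$$(I-E)^{-1}=I+Q^\top A'^{-1}Q,\qquad A'^{-1}\mathbf b=W\big(\mathbf b+Q(I-E)^{-1}\mathbf y\big).$$
The first identity and (15) show that $0\le E\le(1-t/C)I$. Moreover, $(I-E)^{-1}\mathbf y-\boldsymbol\xi=E^{8^m}(I-E)^{-1}\mathbf y$. Thus
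$$|\hat{\mathbf x}_t-A'^{-1}\mathbf b|\le Ct^{-3}\exp(-4^m/C).$$
Let $\mathbf x_t=(A_0+tM)^{-1}\mathbf b_0$. By (13), (15) and the resolvent identity, $|A'^{-1}\mathbf b-\mathbf x_t|\le Ct^{-2}e^{-m^2}$. For small $h$ and both shifts, we conclude that
$$|\hat{\mathbf x}_t-\mathbf x_t|\le t_0.\tag{16}$$

*Step 4: removing the shift.* Let $\boldsymbol\sigma,\mathbf u,\mathbf p$ be the coefficients of the finite element solution. The first two discrete equations read
$$\boldsymbol\sigma=M_{k-1}^{-1}\big(h^{-1}\mathsf d_{k-1}^\top M\mathbf u-\mathbf g\big),\qquad A_0\mathbf u+h^2M\mathbf p=\mathbf b_0.$$
The kernel of $A_0$ represents $\mathfrak H_h$. It contains $\mathbf p$ and is $M$-orthogonal to $\mathbf u$. Consequently
$$\mathbf x_t=t^{-1}h^2\mathbf p+\mathbf u-t(A_0+tM)^{-1}M\mathbf u.$$
By (F2), $|\mathbf u|\le C$ and the nonzero eigenvalues of $M^{-1}A_0$ are at least $h^2/C$. The last term therefore has norm at most $Cth^{-2}$.

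Now (9), (16) and $t_0\le h^2$ give $|\hat{\mathbf u}-\mathbf u|+|\hat{\mathbf p}-\mathbf p|\le Ct_0h^{-2}$. The bound on $N$ then gives $|\hat{\boldsymbol\sigma}-\boldsymbol\sigma|\le Ct_0h^{-3}$. Finally, $\|v\|_V\le Ch^{-1}|\mathbf v|$ by (1), which proves (b). ∎

## D Realization by One Layer

Throughout this appendix, $h$ is small and the constants in $O(\cdot)$ depend only on $n$.

### D.1 Mesh Geometry

**Lemma 6.** *(a) For all simplices $c,c'$,*
$$\frac{|x_c-x_{c'}|}{2h}\le\operatorname{dist}(c,c')\le C\Big(1+\frac{|x_c-x_{c'}|}h\Big).$$
*In particular, $C^{-1}/h\le D\le C/h$ and $D_w\le\min\{D,\ C(1+D/w)\}$.*

*(b) Every address occurs within hop distance $mK$ of every simplex.*

**Proof.** (a) Barycenters of adjacent simplices are at most $2h$ apart, which gives the lower bound. Since $\Omega$ is connected and Lipschitz, a path in $\overline\Omega$ of length at most $C|x_c-x_{c'}|$ joins the two barycenters. Comparing volumes in its $h$-neighborhood shows that it meets at most $C(1+|x_c-x_{c'}|/h)$ closed cells. Among these is a chain from a cell containing $c$ to a cell containing $c'$ in which consecutive cells share a vertex. Every face of a cell is within $n$ hops of that cell, and the upper bound follows.

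(b) By (5), $Kh\to0$. The interior cone condition therefore provides a ball of radius $3(K+1)h$ in $\Omega$ within distance $CKh$ of $x_c$. This ball contains points on the midplanes of $K$ consecutive slabs $\{3hi\le x_1<3h(i+1)\}$. A cell containing such a point has its barycenter in the same slab. These cells have all $K$ addresses, and by (a) they lie within $CK\le mK$ hops of $c$. ∎

### D.2 Programs and Local Operations

Call a map *elementary* if it is a finite composition of affine maps, products and ReLU. Finite networks represent these maps exactly, because
$$x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x),\qquad x^2=\mathrm{ReLU}^2(x)+\mathrm{ReLU}^2(-x),\qquad 4xy=(x+y)^2-(x-y)^2.$$
For an integer $i$, the indicator of $i\ge1$ is $\mathrm{ReLU}(i)-\mathrm{ReLU}(i-1)$. Hence integer comparisons, their Boolean combinations, and selection of values according to such tests are elementary. So is the maximum of two real numbers.

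Regard the components of a feature as registers. A *step* is an update (3) with elementary maps. A *program* is a finite text formed from steps by concatenation and loops. The repetition count of each loop is a positive integer register with the same value at all simplices. Steps may read the loop counters.

**Lemma 7.** *For every program there is a finite layer that executes one step per application and leaves the features unchanged after termination.*

**Proof.** Add a counter for each loop, and flags that indicate the current step or termination. The all-zero state of the flags denotes the first step. These registers agree at all simplices.

Compute the messages of all steps in the text in separate channels. Compute each step's proposed update, and select the current one using the flags. After termination, select the identity. The next flags and counters are determined by finitely many comparisons of counters with repetition counts. The whole update is therefore elementary. ∎

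We copy real numbers as follows. If each $y_i$ is either $0$ or a common value $y$, their *merge* is
$$\max_i\mathrm{ReLU}(y_i)-\max_i\mathrm{ReLU}(-y_i).$$
It equals $y$ if some $y_i$ does, and equals $0$ otherwise. One step can merge a simplex's own value with those of the neighbors selected by an integer test. Repeating this $\varrho$ times over all neighbors *floods* a value to distance $\varrho$. The maximum of a set of identifiers can be flooded in the same way.

Breadth-first search from a marked simplex also advances by one level per step. A newly reached simplex records its distance, and takes as its parent the previously reached neighbor with the largest identifier.

The *color* of the patch $\Omega_z$ is $z\bmod\chi$, taken componentwise. Quotients and remainders of integers up to $K$ can be found in $O(K)$ steps by repeated subtraction. After such an initialization, every cell knows the color of its patch.

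**Lemma 8.** *Programs depending only on $n$ and $k$ perform the following tasks.*

*(a) They multiply by $\mathsf d_j$, $\mathsf d_j^\top$ or $M_j$ in $O(1)$ steps. In $O(1)$ steps they also give each cell its contributions to $Q^\top\mathbf v$, and compute $Q\boldsymbol\xi$ if the cells of each $\Omega_z$ know the numbers $\xi_{z,\alpha}$.*

*(b) Given a color and a number on each cell, they compute the sum over every nonempty patch $\Omega_z$ of that color in $O(m\ell)$ steps. The sum and $z$ are announced to a set that contains all cells of the patch and a simplex of every address. These sets are disjoint for distinct patches of that color.*

*(c) They multiply by $W$ in $O(m^{10n+6}\ell)$ steps.*

**Proof.** (a) The position of the vertex omitted from a facet is found by comparing the two vertex lists. It determines the incidence sign, so $\mathsf d_j$ and $\mathsf d_j^\top$ take one step each.

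To gather the coefficients of a $j$-form on the cells, give each simplex one register for each set of $j+1$ positions in its vertex list. Each $j$-simplex starts with its own coefficient. In order of increasing dimension, each simplex adds the registers of its facets, reindexed according to the omitted position. A cell then holds $(n-j)!$ times the coefficient of each $j$-face, since that is the number of chains from the face to the cell. Divide by this fixed constant.

The transposed procedure sends numbers from cells to their $j$-faces and adds the contributions. Item 5 of the encoder supplies the local matrices to be applied on the cells. This proves (a).

(b) Call the patches of the given color, and their cells, *active*. By Lemma 6, cells of one patch are at distance at most $C\ell\le m\ell$. Cells of distinct active patches are at distance at least $(\chi-1)H/(2h)>2m\ell+1$.

Flood the maximum identifier of the active cells for $m\ell$ steps. In each nonempty active patch, exactly one cell retains its own identifier. Call it the leader. Run breadth-first search from the leaders for $m\ell$ steps. This produces disjoint, nonadjacent trees, each containing the cells of its patch.

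Give all simplices other than active cells the input $0$. Repeat $m\ell+1$ times the step that replaces a register by the simplex's input plus the sum of its children's registers. Each leader now has its patch sum, and floods it together with $z$ and a flag for $m\ell$ steps. Since $K\le\ell$, Lemma 6(b) shows that every address is reached.

(c) Each sum in (7) is evaluated by its recurrence, with a fixed number of vectors in storage. Multiplication by $N$ or $A$ takes $O(m^4)$ steps, and by $R$ takes $O(m^4\ell)$ steps. Looping over the $\chi^n$ colors in (b) applies $QQ^\top$ in $O(m^{10n+1}\ell)$ steps. Finally, $W$ requires $m^5$ repetitions of these operations. ∎

### D.3 The Global Exchange

**Lemma 9.** *Let $Z_1,\dots,Z_K$ be real numbers. Suppose that each simplex $c$ holds either $0$ or $Z_{\operatorname{addr}(c)}$, and that each nonzero $Z_j$ is held by some simplex of address $j$. A program depending only on $n$ and $w$ gives every simplex $c$ the value $Z_{\operatorname{addr}(c)}$ in $D+3D_w+K+O(1)$ steps.*

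**Proof.** We run $w^n$ copies of the following procedure at once, one per block, in separate registers. The copy for an empty block does nothing. Set $Z_j=0$ for $j\notin\{1,\dots,K\}$.

In $D_w$ steps, flood the largest identifier in the block. Its owner is the only simplex that ends with its own identifier, and it becomes the *hub*. Start a breadth-first search from the hub, and write $\delta(c)$ for the distance to it. After another $D_w$ steps, start a clock $s=1,\dots,D_w+K+D$. The search continues while the clock runs. Before step $s$, every simplex with $\delta(c)\le D_w+s-1$ knows $\delta(c)$.

*Inward stream.* Set $\mathrm{in}_0=0$. If $\delta(c)\le D_w$, let $\mathrm{in}_s(c)$ be the merge of

- the values $\mathrm{in}_{s-1}(c')$ at neighbors with $\delta(c')=\delta(c)+1\le D_w$, and
- the value originally held by $c$, provided that $\operatorname{addr}(c)=s-D_w+\delta(c)$.

By induction, all these values lie in $\{0,Z_{s-D_w+\delta(c)}\}$, so the merge is well defined. A simplex $c$ of the block that has address $j$ and holds $Z_j$ inserts it at time $D_w+j-\delta(c)\ge1$. The value then follows a shortest path to the hub and arrives at time $D_w+j$.

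*Outward stream.* Set $\mathrm{out}_0=0$, and at the hub set $\mathrm{out}_s=\mathrm{in}_s$. At any other simplex that knows its distance, let $\mathrm{out}_s(c)$ be the merge of $\mathrm{out}_{s-1}(c')$ over neighbors with $\delta(c')=\delta(c)-1$. At the remaining simplices it is $0$. Induction on $\delta(c)$ gives
$$\mathrm{out}_s(c)=\mathrm{in}_{s-\delta(c)}(\text{hub})\qquad\text{for }s>\delta(c).$$

Each $c$ records $\mathrm{out}_s(c)$ at time $s=D_w+\operatorname{addr}(c)+\delta(c)\le D_w+K+D$. The recorded value is $0$ or $Z_{\operatorname{addr}(c)}$, and it is the latter if a simplex of the block held that entry. Merging the $w^n$ recorded values completes the task. ∎

### D.4 Proof of Theorem 3

We give a program that evaluates (7)–(9) exactly. The two shifts run simultaneously in separate registers. Identify the $K$ addresses lexicographically with the positions of the $(r+1)\times(r+1)$ matrix
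$$Z=\begin{pmatrix}E&\mathbf y\\0&1\end{pmatrix}.$$
In $O(K)$ steps, each simplex decodes its address into a row and a column. It decodes each index that is at most $r$ into a pair $(z,\alpha)$ and the color of $z$.

*Stage 1: local assembly.* Compute $\mathbf b$ and $W\mathbf b$. Apply Lemma 8(b) for all colors to obtain $\mathbf y$. A simplex with address $((z,\alpha),r+1)$ stores $y_{z,\alpha}$ if it receives the announcement of patch $z$. Simplices whose address lies in the last row store the known entry.

Next, loop over all colors $\gamma$ and all $k$-indices $\alpha'$. Let $\mathbf e\in\mathbb R^r$ be the indicator of the pairs $(z'',\alpha')$ with $z''$ of color $\gamma$. Compute $WQ\mathbf e$. Using Lemma 8(b) for all colors, announce the numbers
$$(E\mathbf e)_{z,\alpha}=\sum_{z''\text{ of color }\gamma}E_{(z,\alpha),(z'',\alpha')}.$$
A simplex with address $((z,\alpha),(z',\alpha'))$ stores this number if it receives the announcement of $z$, the color of $z'$ is $\gamma$, and $|z-z'|_\infty\le\chi/3$. In that case every other $z''$ of color $\gamma$ has $|z-z''|_\infty\ge2\chi/3$. By Theorem 2(a), the stored number is exactly the entry at the simplex's address.

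All other simplices hold $0$. Entries with $|z-z'|_\infty>\chi/3$ vanish, as do the rows of empty patches. Each announcement reaches every address, so every nonzero entry of $Z$ is now held somewhere. This stage takes $O(\chi^nm^{10n+6}\ell)=O(m^{20n+6}\ell)$ steps.

*Stage 2: exchange.* By Lemma 9, after $D+3D_w+K+O(1)$ further steps every simplex holds the entry of $Z$ at its address.

*Stage 3: the coarse problem.* Any specified entry can now be *read* by all simplices in $O(mK)$ steps. The simplices with that address flood their common value, which reaches every simplex by Lemma 6(b).

To square the matrix, loop over $l=1,\dots,r+1$. For each $l$, read in turn all entries of column $l$ and of row $l$. A simplex with address $(i,j)$ keeps only $Z_{il}$ and $Z_{lj}$, and then adds their product to an accumulator. At the end it replaces its entry by the accumulator. This uses a fixed number of registers and $O(mK^2)$ steps.

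After $3m$ squarings the stored matrix is
$$Z^{8^m}=\begin{pmatrix}E^{8^m}&\boldsymbol\xi\\0&1\end{pmatrix}.$$
Read its last column, with the cells of $\Omega_z$ keeping the numbers $\xi_{z,\alpha}$. The stage takes $O(m^2K^2)$ steps.

*Stage 4: reconstruction.* Evaluate $W(\mathbf b+Q\boldsymbol\xi)$ and (9) by Lemma 8, in $O(m^{10n+6}\ell)$ steps.

The text of this program depends only on $n,k,w$. The mesh and the data enter through the initial registers. All integer tests concern the mesh and the counters, so the schedule is independent of $a,f,G$. By (5) and Lemma 6(a), the number of steps is at most
$$D+3D_w+\frac C{mh}\le D+3D_w+CD^{1-\beta}.$$
Lemma 7 turns the program into the required layer, and Lemma 6(a) gives the bound on $D_w$ in (10). Estimate (11) follows from Theorem 2(b), because $\ln2>1/2$ implies $h^{-4}2^{-m}\le C\exp(-h^{-\beta}/2)$. ∎

## E Convergence and the Lower Bound

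**Proof of Corollary 4.** We follow the argument of [2, Theorem 3.9]. Since $\pi_h$ is a bounded projection, $\|y-\pi_hy\|\le Ce_h(y)$. The exact solution satisfies the first two equations of (2) for discrete test forms. For $q\in\mathfrak H_h$, (F3) gives
$$|\langle u,q\rangle|=|\langle u,q-Pq\rangle|\le C\mu_h\|u\|\,\|q\|,$$
and it also gives $\|p-P_hp\|\le C\mu_h\|p\|$. Applying the discrete stability in (F2) to $(\sigma_h-\pi_h\sigma,\ u_h-\pi_hu,\ p_h-P_hp)$, we obtain
$$|||(\sigma,u,p)-(\sigma_h,u_h,p_h)|||\le C\big(\|\sigma-\pi_h\sigma\|_V+\|u-\pi_hu\|_V+\mu_h(\|u\|+\|p\|)\big).$$
The stated bound follows from $d\pi_h=\pi_hd$, continuous stability and (11).

By (F1) and density, $e_h(y)\to0$ for every $y\in L^2$, and $e_h(y)=O(h^s)$ for $y\in H^s$. The space $\mathfrak H$ is finite-dimensional, so the same conclusions hold for $\mu_h$. ∎

**Proof of Theorem 5.** Let $\rho>0$, to be fixed below. Choose a finite set $\mathcal Y\subset\Omega$ such that every point of $\overline\Omega$ is within distance $\rho$ of $\mathcal Y$. For each $y\in\mathcal Y$, choose a ball $U_y\Subset\Omega$ centered at $y$ with radius at most $\rho$, and a nonzero, nonnegative $f_y\in C_c^\infty(U_y)$. The corresponding solution $u_y$ is positive in $\Omega$ by the strong maximum principle. Set
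$$\mathcal F=\{0\}\cup\{f_y:y\in\mathcal Y\},\qquad \delta_0=\tfrac12\min_{y,y'\in\mathcal Y}\|u_y\|_{L^2(U_{y'})}>0.$$

Given a mesh, take simplices $c,c'$ at distance $D$. Take $y,y'\in\mathcal Y$ within $\rho$ of $x_c,x_{c'}$, respectively. The initial features for the sources $0$ and $f_y$ can differ only at simplices with barycenter within $2\rho+h$ of $x_c$. The output on $U_{y'}$ depends only on final features at simplices with barycenter within $2\rho+h$ of $x_{c'}$.

By Lemma 6(a), the hop distance between these two sets of simplices is at least $D-C(1+\rho/h)$. Since $D\ge C^{-1}/h$, we can fix $\rho$ and then $h_1$, depending only on $\Omega,\kappa,\eta$, so that this exceeds $(1-\eta)D$.

A difference in features spreads by at most one hop per layer. The network therefore gives the same output on $U_{y'}$ for both sources. The exact solutions differ there by at least $2\delta_0$ in $L^2$, so one of the two errors is at least $\delta_0$. ∎
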